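\documentclass[10pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{rmq}{Remark}[section]

\newcommand\M{\mathcal{M}}
\newcommand\N{\mathcal{N}}
\newcommand\Rset{\mathbb{R}}
\newcommand\Ex{\mathbb{E}}
\newcommand\barF{\overline{F}}

\title{A simple proof of asymptotic normality\\ for Cadena's estimator of the $\M$-index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An elementary proof is given of the asymptotic normality of Cadena's tail index estimator. A tangent line and Jensen's inequality show that an exponential order statistic is a normal variable plus a nonnegative term of small mean. No central limit theorem, Stirling's formula, R\'enyi's representation or inversion of the tail is used. The original statement needs two corrections, one to the variance and one to the range of admissible ranks, and the range obtained here is proved to be the largest possible. The same decomposition gives strong consistency for every intermediate sequence.
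\end{abstract}

\section{Introduction}

The heaviness of a distribution tail $\barF=1-F$ is commonly measured by a single exponent. The tail is regularly varying with tail index $\alpha$ if $\barF(tx)/\barF(x)\to t^{-\alpha}$ as $x\to\infty$ for each $t>0$, and the classical estimator of $\alpha$ is that of Hill \cite{Hill} (see e.g.\ \cite{dHF} for a survey). Cadena and Kratz \cite{CK} extended this exponent to a wider class $\M$. A tail belongs to $\M$, with $\M$-index $-\alpha$, when
\begin{equation}\label{defM}
\lim_{x\to\infty}x^{\alpha-\epsilon}\,\barF(x)=0\quad\text{and}\quad\lim_{x\to\infty}x^{\alpha+\epsilon}\,\barF(x)=\infty\qquad\text{for all }\epsilon>0.
\end{equation}
In 2015 Cadena \cite{Cadena} proposed to estimate $\alpha$ from the single order statistic $X_{n-k:n}$. The main result of that paper, Theorem 4, is the asymptotic normality of this estimator when, for some positive $C$, $\alpha$ and $\beta$,
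\begin{equation}\label{hall}
\barF(x)=Cx^{-\alpha}\big(1+o(x^{-\beta})\big)\quad\text{as }x\to\infty.
\end{equation}

As printed, that theorem is false, for two reasons. The limiting variance should be $\alpha^{-2}$ instead of $\alpha^2$. Also, the assumptions $k\to\infty$ and $k/n\to0$ do not control the bias. We prove the theorem with the right variance for $k=O(n^{2\beta/(\alpha+2\beta)})$, an order familiar from Hall \cite{Hall}, and we show that for every other intermediate sequence $k$ it fails for some $F$ satisfying \eqref{hall}. No assumption on $F$ is added.

The proof in \cite{Cadena} expands the inverse of $\barF$, applies R\'enyi's representation \cite{Renyi}, and then needs a central limit theorem for a triangular array of weighted exponential variables. The theorem can also be derived from the normality of intermediate order statistics, due to Smirnov (see \cite{Smirnov}). The usual proofs of that result apply a central limit theorem to the number of exceedances of a level (see e.g.\ \cite{FW}) or to sums of exponential variables, or else expand a beta density by Stirling's formula and use Scheff\'e's theorem (see e.g.\ \cite{dHF}, Section 2.2).

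We replace this limiting step by an inequality valid for fixed $n$ and $k$. The logarithmic derivative of the density of an exponential order statistic is convex, so it lies above its tangent at the mode. That tangent is the logarithmic derivative of a normal density. Hence the order statistic dominates a normal variable, and it only remains to compare their means.

The principle in this last step is known. Two laws with a monotone likelihood ratio are stochastically ordered, and their Wasserstein distance is then the difference of their means (see Ley, Reinert and Swan \cite{LRS}, Corollary 3.6 and the discussion after it). Fischer, Gaunt, Reinert and Swan \cite{FGRS} used such an ordering for the normal approximation of posterior distributions, which is the closest earlier argument known to us. Our contribution is its application to order statistics through convexity. None of the results just cited is assumed below.

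Section \ref{main} contains the decomposition and the proofs of consistency and asymptotic normality. Section \ref{illus} gives two examples, and Section \ref{concl} concludes. The optimality of the range of $k$, which the other proofs do not use, is proved in the appendix.

\section{Main results}\label{main}

Let $X_1,X_2,\ldots$ be independent positive random variables (r.v.s) with a common continuous distribution $F$ such that $F<1$. We write $X_{1:n}\le\cdots\le X_{n:n}$ for the order statistics of the first $n$ of them, and $\Phi$ for the standard normal distribution function. In the limit theorems the integers $k=k(n)$ satisfy
\begin{equation}\label{kn}
1\le k<n,\qquad k\to\infty,\qquad k/n\to0,\tag{k}
\end{equation}
and we put $L_n=\log(n/k)$, so that $L_n\to\infty$.

\subsection{The estimator and a decomposition of its order statistic}

Given a constant $C>0$, the estimator of \cite{Cadena} is
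$$
\hat\alpha=\frac{L_n+\log C}{\log X_{n-k:n}}.
$$
For consistency $C$ is arbitrary, the basic choice being $C=1$. For asymptotic normality it is the constant in \eqref{hall}, taken as known as in \cite{Cadena}.

Since $F$ is continuous, the r.v.s $E_i=-\log\barF(X_i)$ are independent and standard exponential. Since $-\log\barF$ is nondecreasing,
$$
Y_n:=-\log\barF(X_{n-k:n})=E_{n-k:n}.
$$
For $0\le k<n$ this r.v.\ has the density
$$
g_{n,k}(y)=\frac{n!}{k!\,(n-k-1)!}\,e^{-(k+1)y}\,(1-e^{-y})^{n-k-1}\quad(y>0),
$$
with $g_{n,k}(y)=0$ for $y\le0$.

\begin{lem}\label{key}
Let $1\le k\le n-2$, $\mu=\log\frac{n}{k+1}$ and $\sigma=\big(\frac1{k+1}-\frac1n\big)^{1/2}$. There is a standard normal r.v.\ $Z_n$ such that
$$
Y_n=\mu+\sigma Z_n+D_n,\qquad\text{where}\quad D_n\ge0\quad\text{and}\quad\Ex D_n\le1/k.
$$
\end{lem}

\begin{proof}
Write $g=g_{n,k}$, let $h$ be the density of $\N(\mu,\sigma^2)$, and let $G$ and $H$ be their distribution functions. The function
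$$
(\log g)'(y)=\frac{n-k-1}{e^y-1}-(k+1)
$$
is convex on $(0,\infty)$, because $1/(e^y-1)=\sum_{j\ge1}e^{-jy}$. At $y=\mu$ it has value $0$ and slope $-n(k+1)/(n-k-1)=-\sigma^{-2}$. It lies above its tangent there, that is,
$$
(\log g)'(y)\ \ge\ -\frac{y-\mu}{\sigma^2}\ =\ (\log h)'(y)\qquad(y>0).
$$
Thus $g/h$, which vanishes on $(-\infty,0]$, is nondecreasing on $\Rset$. So $G-H$ first decreases and then increases, and as it tends to $0$ at $\pm\infty$ we get $G\le H$. The r.v.\ $Z_n=\Phi^{-1}(G(Y_n))$ is standard normal, and
$$
Z_n\le\Phi^{-1}(H(Y_n))=(Y_n-\mu)/\sigma .
$$
This says that $D_n:=Y_n-\mu-\sigma Z_n\ge0$.

Integrating the identity $e^yg_{n,k}(y)=(n/k)\,g_{n-1,k-1}(y)$ gives $\Ex e^{Y_n}=n/k$. By Jensen's inequality,
\[
\Ex D_n=\Ex Y_n-\mu\le\log\frac nk-\log\frac n{k+1}\le\frac1k.\qedhere
\]
\end{proof}

Under \eqref{kn} we have $\sqrt k\,(\mu-L_n)\to0$, $\sqrt k\,\sigma\to1$ and $\Ex|\sqrt k\,D_n|\to0$. Therefore
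\begin{equation}\label{exp}
\sqrt k\,(Y_n-L_n)=Z_n+o_P(1).
\end{equation}

\subsection{Consistency}

The next statement contains Theorems 2 and 3 of \cite{Cadena}, which give weak consistency under \eqref{kn} and strong consistency for $k=\lfloor n^\delta\rfloor$, $0<\delta<1$. It is not needed for asymptotic normality.

\begin{teo}[Strong consistency of $\hat\alpha$]\label{cons}
Assume that $\barF\in\M$ with $\M$-index $-\alpha<0$ and that \eqref{kn} holds. Then $1/\hat\alpha\to1/\alpha$ almost surely.
\end{teo}

\begin{proof}
Fix $\epsilon>0$ and take $n$ so large that $\epsilon L_n\ge3$ and $k\le n-2$. Lemma \ref{key}, with $\mu\ge L_n-1$ and $\sigma^2\le1/k$, gives
$$
P\big(Y_n<(1-\epsilon)L_n\big)\le P(\sigma Z_n<1-\epsilon L_n)\le e^{-k(\epsilon L_n-1)^2/2}\le e^{-k(\epsilon L_n-1)}.
$$
If $Y_n$ exceeds a level, so do at least $k$ of $E_1,\ldots,E_n$. Using $\binom nk\le(en/k)^k$,
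$$
P\big(Y_n>(1+\epsilon)L_n\big)\le\binom nk e^{-k(1+\epsilon)L_n}\le e^{-k(\epsilon L_n-1)}.
$$
Now $kL_n\ge\frac k2\log n$ if $k\le\sqrt n$, and $kL_n\ge\sqrt n\,L_n$ otherwise. Hence $kL_n/\log n\to\infty$ and the two bounds are summable in $n$. By the Borel--Cantelli lemma, almost surely $Y_n/L_n\to1$, and so $X_{n-k:n}\to\infty$.

For each $\epsilon>0$, \eqref{defM} gives $x^{-\alpha-\epsilon}\le\barF(x)\le x^{-\alpha+\epsilon}$ for large $x$. Thus $-\log\barF(x)/\log x\to\alpha$, and almost surely
\[
\frac1{\hat\alpha}=\frac{\log X_{n-k:n}}{-\log\barF(X_{n-k:n})}\cdot\frac{Y_n}{L_n+\log C}\to\frac1\alpha.\qedhere
\]
\end{proof}

\subsection{Asymptotic normality}

Put
$$
T_n=\sqrt k\,(L_n+\log C)\Big(\frac1{\hat\alpha}-\frac1\alpha\Big)\qquad\text{and}\qquad b_n=\sqrt k\,\Big(\frac kn\Big)^{\beta/\alpha}.
$$
The sequence $b_n$ is bounded if and only if
\begin{equation}\label{range}
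k=O\big(n^{2\beta/(\alpha+2\beta)}\big).
\end{equation}

\begin{teo}[Asymptotic normality of $\hat\alpha$]\label{norm}
Assume \eqref{hall} and \eqref{kn}. Then, with the standard normal r.v.s $Z_n$ of Lemma \ref{key},
\begin{equation}\label{expansion}
\alpha T_n=Z_n+o_P(1)+o_P(b_n).
\end{equation}
In particular, if \eqref{range} holds, then $T_n\overset{d}{\to}\N(0,\alpha^{-2})$.
\end{teo}

\begin{proof}
Let $r(x)=\log\big(x^\alpha\barF(x)/C\big)$. By the definitions of $\hat\alpha$ and $Y_n$,
\begin{equation}\label{identity}
\alpha T_n=\sqrt k\,\big(\alpha\log X_{n-k:n}-\log C-L_n\big)=\sqrt k\,(Y_n-L_n)+\sqrt k\;r(X_{n-k:n}).
\end{equation}
By \eqref{exp} the first term on the right is $Z_n+o_P(1)$. It also follows from \eqref{exp} that $\barF(X_{n-k:n})=e^{-Y_n}=(k/n)(1+o_P(1))$, and hence that $X_{n-k:n}\to\infty$ in probability. Since \eqref{hall} gives $r(x)=o(x^{-\beta})=o\big(\barF(x)^{\beta/\alpha}\big)$, the second term is $o_P(b_n)$.
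\end{proof}

The restriction \eqref{range} cannot be weakened.

\begin{teo}[Optimality of the range of $k$]\label{sharp}
Let $C,\alpha,\beta>0$, and let $k$ satisfy \eqref{kn} but not \eqref{range}. Then there is a continuous $F$ satisfying \eqref{hall} such that $T_n\to\infty$ in probability along a subsequence.
\end{teo}

\begin{rmq}
The variance $\alpha^2$ in Theorem 4 of \cite{Cadena} is evidently a misprint, as the computation in its proof yields $\alpha^{-2}$. Condition \eqref{range} is needed at the last step of that proof, where a remainder $o_P((k/n)^{\beta/\alpha})$ is multiplied by $\sqrt k$ and discarded.
\end{rmq}

\section{Illustrations}\label{illus}

\subsection{A Pareto tail}

Let $\barF(x)=Cx^{-\alpha}$ for $x\ge C^{1/\alpha}$. Here $r$ vanishes on the support, so \eqref{exp} and \eqref{identity} give $T_n\overset{d}{\to}\N(0,\alpha^{-2})$ under \eqref{kn} alone. This rules out the variance $\alpha^2$ when $\alpha\ne1$. Lemma \ref{key} also bounds the error. Since $\Ex|D_n+\mu-L_n|\le2/k$ and $0\le1-\sqrt k\,\sigma\le1-k\sigma^2$,
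$$
\Ex\,|\alpha T_n-Z_n|\le\frac2{\sqrt k}+\frac1{k+1}+\frac kn.
$$

\subsection{A shifted Pareto tail}

Let $\barF(x)=1/(1+x)$ for $x\ge0$, which satisfies \eqref{hall} with $C=\alpha=1$ and $\beta=1/2$. Let $k=\lfloor n^{3/4}\rfloor$, which satisfies \eqref{kn}. Now $r(x)=\log(1-\barF(x))\le-\barF(x)$, so
$$
\sqrt k\;r(X_{n-k:n})\le-\frac{k^{3/2}}n\,(1+o_P(1))=-n^{1/8}(1+o_P(1)).
$$
By \eqref{identity}, $T_n\to-\infty$ in probability. Thus \eqref{kn} is insufficient even for a very regular tail.

\section{Conclusions}\label{concl}

The asymptotic normality of $\hat\alpha$ was reduced to the identity \eqref{identity} and to two convexity inequalities for one exponential order statistic. The normal variable is constructed directly from the sample, so no normal limit theorem has to be invoked. Among intermediate sequences, the limit $\N(0,\alpha^{-2})$ holds for all continuous $F$ satisfying \eqref{hall} exactly when $k=O(n^{2\beta/(\alpha+2\beta)})$, whereas strong consistency requires no further restriction on $k$.

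\begin{thebibliography}{10}

\bibitem{Cadena} M.~Cadena, A simple estimator for the $\M$-index of functions in $\M$. arXiv:1506.05750 (2015).

\bibitem{CK} M.~Cadena and M.~Kratz, An extension of the class of regularly varying functions. arXiv:1411.5276 (2014).

\bibitem{FW} M.~Falk and F.~Wisheckel, Multivariate order statistics: the intermediate case. arXiv:1607.05896 (2016).

\bibitem{FGRS} A.~Fischer, R.~E.~Gaunt, G.~Reinert and Y.~Swan, Normal approximation for the posterior in exponential families. arXiv:2209.08806 (2022).

\bibitem{dHF} L.~de Haan and A.~Ferreira, \emph{Extreme Value Theory: An Introduction}. Springer (2006).

\bibitem{Hall} P.~Hall, On some simple estimates of an exponent of regular variation. \emph{J. Roy. Statist. Soc. Ser. B} \textbf{44} (1982) 37--42.

\bibitem{Hill} B.~M.~Hill, A simple general approach to inference about the tail of a distribution. \emph{Ann. Statist.} \textbf{3} (1975) 1163--1174.

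\bibitem{LRS} C.~Ley, G.~Reinert and Y.~Swan, Distances between nested densities and a measure of the impact of the prior in Bayesian statistics. \emph{Ann. Appl. Probab.} \textbf{27} (2017) 216--241. Numbering as in arXiv:1510.05826.

\bibitem{Renyi} A.~R\'enyi, On the theory of order statistics. \emph{Acta Math. Acad. Sci. Hungar.} \textbf{4} (1953) 191--231.

\bibitem{Smirnov} N.~V.~Smirnov, Some remarks on limit laws for order statistics. \emph{Theory Probab. Appl.} \textbf{12} (1967) 337--339.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{sharp}}

\begin{proof}
Put $\rho=\beta/\alpha$. Since $b_n$ is unbounded and $L_n\to\infty$, we can choose $n_1<n_2<\cdots$ such that $b_{n_j}\ge j^2$ and the numbers $y_j=L_{n_j}+2$ increase strictly to infinity. Let $y_0=0$, let $\eta(s)=1/j$ for $y_{j-1}<s\le y_j$, and define for $y\ge0$
$$
w(y)=\int_y^\infty\eta(s)e^{-\rho s}\,ds,\qquad q(y)=\big(Ce^{\,y+w(y)}\big)^{1/\alpha}.
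$$
The integrand is positive and less than $1$, so $q$ is continuous and increases strictly to infinity. Let $F$ be the distribution of $q(E)$, with $E$ standard exponential. Then $F$ is continuous and $\barF(q(y))=e^{-y}$. Hence the function $r$ in \eqref{identity} satisfies $r(q(y))=w(y)$. As $\eta(s)\to0$, we have $w(y)=o(e^{-\rho y})=o(q(y)^{-\beta})$, so $F$ satisfies \eqref{hall}.

For this $F$, \eqref{exp} and \eqref{identity} give
$$
\alpha T_n=Z_n+o_P(1)+\sqrt k\,w(Y_n).
$$
Take $n=n_j$. By \eqref{exp}, the event $\{Y_n\le L_n+1\}=\{Y_n\le y_j-1\}$ has probability tending to $1$. Since $\eta\ge1/j$ on $(0,y_j]$, on this event
$$
\sqrt k\,w(Y_n)\ \ge\ \sqrt k\int_{y_j-1}^{y_j}\eta(s)e^{-\rho s}\,ds\ \ge\ \frac{\sqrt k\,e^{-\rho y_j}}{j}\ =\ \frac{e^{-2\rho}\,b_{n_j}}{j}\ \ge\ e^{-2\rho}j.
$$
Therefore $T_{n_j}\to\infty$ in probability.
\end{proof}

\end{document}
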